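# Momentum and freezing lower the rounding floor: randomized Kaczmarz with stochastic rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Kaczmarz with a stochastically rounded iterate is known to reach a relative error of order $\tilde\kappa u$, where $\tilde\kappa=\|A\|_F\|A^+\|$ and $u$ is the unit roundoff, if $\tilde\kappa u<\frac12$ and the updates are formed in higher precision. We show that this order is attained and then lower it in two ways. The bounds quoted here are root-mean-square errors for consistent systems of full column rank, without underflow or overflow.

The first method adds a momentum vector and rounds every operation stochastically in the low precision. Its relaxation time is of order $\tau_\star=\sqrt\nu\,\tilde\kappa(1+\tilde\kappa u)$ and its floor is $O(u\sqrt{\tau_\star\log 2n})$, provided this last quantity is below a small constant. The leverage parameter $\nu\le\tilde\kappa^2$ equals $n$ for square matrices with rows of equal length. For such matrices of fixed size, the floor is $O(\sqrt{\tilde\kappa}\,u)$ up to $\tilde\kappa=1/u$, and the guarantee extends to $\tilde\kappa$ of order $u^{-3/2}$.

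The second method keeps one low-precision vector, one flag per unknown and a constant number of higher-precision scalars, and freezes the unknowns one at a time. For $\tilde\kappa u\le\frac12$ and $u\le2^{-7}$ it reaches the error $O(u\sqrt{\log 2\tilde\kappa})$, at the price of $n^2\tilde\kappa^4$ steps up to constants and logarithms.

**Keywords:** randomized Kaczmarz; stochastic rounding; low precision; acceleration; rounding error analysis

**MSC:** 65F10, 65G50, 65F20, 60G42

## 1 Introduction

In exact arithmetic, randomized Kaczmarz [1] reduces the error of a consistent system by a constant factor every $\tilde\kappa^2$ steps. In floating-point arithmetic each step also adds a rounding error, and the errors committed during one such relaxation time build up to a floor.

Dereziński, Epperly, Needell and Xue [2] bounded this floor by $\tilde\kappa^2u$ for round-to-nearest, both for the plain and for the accelerated method, and obtained $\tilde\kappa u$ with iterative refinement. Their results assume $\tilde\kappa^2u\ll1$ and suppress polynomial factors in the dimension. Chang [3] showed that stochastic rounding (SR) gives $\tilde\kappa u$ without refinement. If $\tilde\kappa u<\frac12$, the update is exact and no underflow occurs, then [3, Thm. 2] implies

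$$\mathbb E\|e_k\|^2\le\Big(1-\frac1{4\tilde\kappa^2}\Big)^k\|e_0\|^2+6\tilde\kappa^2\Big(u^2\|x_\star\|^2+\frac{\|r_\star\|^2}{\|A\|_F^2}\Big),\tag{1}$$

where $e_k$ is the error, $x_\star$ the least-squares solution and $r_\star$ its residual. The same paper gets below $\tilde\kappa u$ by tail averaging [4], with a second vector held in higher precision, and by refinement, with a second vector and higher-precision residuals. We ask whether the higher precision, or the second vector, can be dropped.

Our first method is a form of accelerated Kaczmarz [5–7], written with an explicit momentum vector and related to the scheme of Liu and Belkin [8]. Acceleration can amplify additive noise [9], and it did not improve the floor in [2]. Our proof modifies the energy function of [7] and adds a cross term, a device familiar from hypocoercivity [10].

Our second method rounds one unknown and re-solves for the others. This idea is due to Babai [11] and underlies the quantization algorithm OPTQ [12]. Zhang, Zhang, Colbert and Saab [13] analyse OPTQ with and without SR, and Chen et al. [14] discuss the order of the unknowns. Those algorithms store a triangular factor and an accurate vector, and they aim at a small residual. We store neither, and we choose the order so that the forward error is small. For integer systems, solvers with linear memory also exist that rest on modular arithmetic [15].

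The results are as follows. All of them exclude underflow and overflow.

1. For the unchanged iteration the order $\tilde\kappa u$ is attained, even with rows of equal length (Proposition 1). A better worst-case order therefore requires a change of method. For consistent systems with sparse rows, the unchanged iteration satisfies a sharper bound than (1) (Proposition 2).

2. With momentum and SR in every operation, (1) holds up to constants and a factor $\log 2n$ with $\tilde\kappa^2$ replaced by
$$\tau_\star=\sqrt\nu\,\tilde\kappa(1+\tilde\kappa u),$$
both in the rate and in the floor. The hypothesis is that $\tau_\star u^2\log 2n$ is small (Theorem 1, Corollary 1).

3. With one stored vector, higher-precision scalars, $\tilde\kappa u\le\frac12$ and $u\le2^{-7}$, freezing reduces the floor to $O(u\sqrt{\log2\tilde\kappa})$. The number of steps is larger by a polynomial factor (Theorem 2).

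**Table 1.** Closest work, for square systems with rows of equal length. Polynomial factors in $n$ are suppressed, as are logarithms in the step counts. "Storage" means that updates and scalars use a higher precision.

| Work | Rounding | Method | Condition | Relative floor | Steps |
|---|---|---|---|---|---|
| [2] | nearest, all operations | accelerated | $\tilde\kappa^2u\ll1$ | $\tilde\kappa^2u$ | $\tilde\kappa$ |
| [2] | nearest, all operations | accelerated, refinement | $\tilde\kappa^2u\ll1$ | $\tilde\kappa u$ | $\tilde\kappa$ |
| [3, Thm. 2] | SR, storage | plain, one vector | $\tilde\kappa u<\frac12$ | $\tilde\kappa u$ | $\tilde\kappa^2$ |
| [3, Cor. 3] | SR, storage | refinement, two vectors | $\tilde\kappa u<0.46$ | $u$ | $\tilde\kappa^2$ |
| Corollary 1 | SR, all operations | momentum, two vectors | $\tilde\kappa u^{3/2}\ll1$ | $\sqrt{\tilde\kappa}\,u+\tilde\kappa u^{3/2}$ | $\tilde\kappa+\tilde\kappa^2u$ |
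| Theorem 2 | SR, storage | freezing, one vector | $\tilde\kappa u\le\frac12$, $u\le2^{-7}$ | $u\sqrt{\log2\tilde\kappa}$ | $\tilde\kappa^4$ |

The model is set out in Section 2, and Sections 3–5 treat the three iterations in turn. The two theorems are proved in Appendix A.

## 2 Setting

The matrix $A\in\mathbb R^{m\times n}$ has rank $n$ and nonzero rows $a_i^T$. We write
$$x_\star=A^+b,\qquad r_\star=b-Ax_\star,\qquad \varrho=\|r_\star\|/\|A\|_F,\qquad \kappa=\|A\|\|A^+\|.$$
The error of an iterate is $e_k=\hat x_k-x_\star$, the $j$th unit vector is $\mathbf 1_j$, and $\|y\|_M^2=y^TMy$. The leverage parameter, called $\mu(A)$ in [3], is
$$\nu=\|A\|_F^2\max_i\frac{a_i^T(A^TA)^{-1}a_i}{\|a_i\|^2}.$$
It satisfies $n\le\nu\le\tilde\kappa^2$, and $\nu\le m$ if the rows have equal length.

The format is binary, with $p$ significant bits, $u=2^{-p}$ and an unbounded exponent range. The map $\mathrm{fl}$ sends $t$ to one of its neighbours $\lfloor t\rfloor,\lceil t\rceil$ in the format so that $\mathbb E\,\mathrm{fl}(t)=t$, with fresh randomness on every call [16]. The plain iteration of [3] draws row $i$ with probability $\|a_i\|^2/\|A\|_F^2$ and sets

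$$\hat x_{k+1}=\mathrm{fl}\Big(\hat x_k+\frac{b_i-a_i^T\hat x_k}{\|a_i\|^2}a_i\Big).\tag{2}$$

Sections 3 and 5 use the model of [3], in which the argument of $\mathrm{fl}$ and all scalars are treated as exact. In Section 4 the data are floating-point numbers and every operation is rounded. Starting vectors belong to the format. Errors always refer to the solution of the system as given, so they do not include any earlier rounding of $A$ and $b$.

**Lemma 1.** *Let $\ell_n=1+\lceil\log_2n\rceil$.*

*(a) For every real $t$ and every floating-point number $y$,*
$$\operatorname{Var}\mathrm{fl}(t)=(t-\lfloor t\rfloor)(\lceil t\rceil-t)\le\min\{u^2t^2,\ 2u|t||t-y|\}.$$

*(b) If $\ell_nu^2\le1$, the inner product $a^Tx$ computed by pairwise summation with SR is unbiased and has variance at most $2\ell_nu^2\|a\|^2\|x\|^2$.*

*Proof.* (a) This is [3, Lemma 1]. The two factors sum to at most $2u|t|$, and the smaller one is at most $|t-y|$.

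(b) We use the variance method of [17]. Every node of the summation tree is unbiased. Give the products level 1, and let $\sigma$ be the sum of the $|a_jx_j|$ below a node. We claim that a node of level $l$ has variance at most $((1+u^2)^l-1)\sigma^2$. For $l=1$ this is (a). A node whose independent children have variances $V_1,V_2$ has variance at most $(1+u^2)(V_1+V_2)+u^2\sigma^2$, which gives the inductive step. At the root, $\sigma\le\|a\|\|x\|$ and $(1+u^2)^{\ell_n}-1\le2\ell_nu^2$. □

## 3 The unchanged iteration

**Proposition 1 (the floor is attained).** *Let $n$ be even and $2\le\kappa_0\le1/(2u)$. There is an invertible $n\times n$ system with rows of equal length and $\tilde\kappa=\kappa_0\sqrt{n/2}$ on which (2), started at zero, satisfies*
$$\limsup_k\,(\mathbb E\|e_k\|^2)^{1/2}\ge\kappa_0u\|x_\star\|/11 .$$

*Proof.* Let $A$ be block diagonal with $n/2$ equal blocks, whose rows are $(1\pm\sigma,1\mp\sigma)$ with $\sigma=(\kappa_0^2-1)^{-1/2}$. Let every component of $x_\star$ be $(3+u)/2$. The errors of all blocks have the same distribution. Let $f_k\in\mathbb R^2$ be the error of the first block, and put $q_k=(f_{k,1}-f_{k,2})/\sqrt2$.

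Suppose that this block is drawn and $\|f_k\|\le\kappa_0u/4\le\frac18$. Before and after the projection, both components of the iterate lie in $[1,2]$, where the grid is $2u\mathbb Z$. With the row $(1,1)$, each component would move by $-(f_{k,1}+f_{k,2})/2\in u/2+u\mathbb Z$. The projector of either actual row differs from that of $(1,1)$ by $1/\kappa_0$ in norm. Hence both projected components are at least $u/4$ from the grid, and their independent rounding errors have variance at least $7u^2/16$.

Given the past and that the block is drawn, the mean of $q_{k+1}$ is $(1-\kappa_0^{-2})q_k$. Markov's inequality therefore gives
$$\mathbb Eq_{k+1}^2\ge\Big(1-\frac{4}{n\kappa_0^2}\Big)\mathbb Eq_k^2+\frac2n\cdot\frac{7u^2}{16}\Big(1-\frac{16\,\mathbb E\|f_k\|^2}{\kappa_0^2u^2}\Big).$$
If $F=\limsup_k\mathbb E\|f_k\|^2$ is finite, it follows that $F\ge\frac7{32}\kappa_0^2u^2-\frac72F$, so $F\ge\frac7{144}\kappa_0^2u^2$. Since $u\le\frac14$, each block of $x_\star$ has squared norm below $5.3$, and the claim follows. □

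The next bound replaces the norm $\|A\|_F$ by entrywise absolute values, as in Skeel's analysis of direct methods [18].

**Proposition 2 (sparse rows).** *Let the system be consistent, let $\chi=\|\,|A|\,\|\,\|A^+\|$, and assume $q=1-2u(1+\chi)>0$. Then (2) satisfies*
$$\mathbb E\|e_k\|^2\le\Big(1-\frac q{2\tilde\kappa^2}\Big)^k\|e_0\|^2+\Big(\frac{2u}q\|A^+\|\,\big\|\,|A||x_\star|\,\big\|\Big)^2 .$$

*Proof.* Scale the system so that $\|A\|_F=1$, and condition on $\hat x_k$. Put $s=\|Ae_k\|$ and $B=\|\,|A||x_\star|\,\|$. The exact update $\Delta$ satisfies $\mathbb E\|\Delta\|^2=s^2$ and $\mathbb E|\Delta|=|A|^T|Ae_k|$. By Lemma 1(a), the mean squared rounding error is at most
$$2u\,\mathbb E\big[(|\hat x_k|+|\Delta|)^T|\Delta|\big]\le2u\big((B+\chi s)s+s^2\big).$$
The projection lowers the mean squared error by $s^2$, and the rounding is unbiased. Thus
$$\mathbb E\|e_{k+1}\|^2-\|e_k\|^2\le-qs^2+2uBs\le-\tfrac q2s^2+2u^2B^2/q .$$
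Use $s\ge\|e_k\|/\tilde\kappa$ and iterate. □

We always have $\chi\le\tilde\kappa$. If each row has at most $d$ nonzeros, the Cauchy–Schwarz inequality gives $\|\,|A|\,\|\le\sqrt d\,\|A\|$. The floor is then at most $2\sqrt d\,\kappa u\|x_\star\|/q$, and neither it nor the hypothesis involves $n$.

## 4 Momentum in uniform precision

Let $\omega_i$ be a power of two with $\|a_i\|^2\le\omega_i\le2\|a_i\|^2$, and draw row $i$ with probability proportional to $\omega_i$. Let $\alpha$ be the power of two in $(\frac1{192\nu},\frac1{96\nu}]$, let $\gamma\ge1$ be a power of two, and put $\beta=\alpha/\gamma$. Starting from $\hat x_0$ and $h_0=0$, compute

$$\begin{aligned}
\hat r&=\mathrm{fl}\big(\widehat{a_i^T\hat x_k}-b_i\big),& \hat g&=\mathrm{fl}\big((\hat r/\omega_i)\,a_i\big),\\
\hat x_{k+1}&=\mathrm{fl}\big(\hat x_k+\mathrm{fl}(h_k-\hat g)\big),\qquad& h_{k+1}&=\mathrm{fl}\big(h_k-\mathrm{fl}(\beta h_k+\alpha\hat g)\big).
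\end{aligned}\tag{3}$$

The inner product is evaluated as in Lemma 1(b). Scalings by $\omega_i$, $\alpha$ and $\beta$ are exact. A step thus costs $O(n)$ operations, all in the low-precision format.

**Theorem 1 (floor with momentum).** *There are absolute constants $c,C>0$ with the following property. Put $\tau=\gamma\nu+\tilde\kappa^2/\gamma$ and assume*
$$(\gamma^2\nu+\ell_n\tau)\,u^2\le c .$$
*Then the iterates of (3) satisfy, for all $k$,*
$$\mathbb E\|e_k\|^2\le16\Big(1-\frac c\tau\Big)^k\|e_0\|^2+C\tau\big(\ell_nu^2\|x_\star\|^2+\varrho^2\big).$$

For $\gamma=1$ we have $\tau\le2\tilde\kappa^2$, and the theorem extends (1), up to constants and $\ell_n$, to rounded inner products and updates. Larger values of $\gamma$ improve the bound.

**Corollary 1 (square-root floor).** *Let $\tau_\star=\sqrt\nu\,\tilde\kappa(1+\tilde\kappa u)$. There are absolute constants $c',C'>0$ such that, if $\ell_n\tau_\star u^2\le c'$, a suitable $\gamma$ gives*
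$$\mathbb E\|e_k\|^2\le16\Big(1-\frac{c'}{\tau_\star}\Big)^k\|e_0\|^2+C'\tau_\star\big(\ell_nu^2\|x_\star\|^2+\varrho^2\big).$$

*Proof.* Take for $\gamma$ the largest power of two not exceeding $\nu^{-1/2}\min\{\tilde\kappa,\sqrt{c/2}/u\}$. For $c'\le c/2$ we have $\gamma\ge1$, because $\nu\le\tilde\kappa^2$ and $\nu u^2\le\tau_\star u^2$. Moreover $\gamma^2\nu u^2\le c/2$, and
$$\tau\le\sqrt\nu\,\tilde\kappa\big(1+2\max\{1,\tilde\kappa u\sqrt{2/c}\}\big)=O(\tau_\star).$$
Theorem 1 therefore applies once $c'$ is small enough. □

Rounding $\hat x_k$ perturbs the position but does not enter the momentum directly, since $h_k$ is stored rather than formed as a difference of iterates. These perturbations add in mean square over $\tau$ steps instead of $\tilde\kappa^2$. Rounding $h_k$ is amplified by $1/\beta$, and this restricts $\gamma$ and produces the factor $1+\tilde\kappa u$.

For the $2\times2$ family of Proposition 1 at $\tilde\kappa=1/(2u)$, the plain iteration has a relative error of order one. For any stored $2\times2$ system with that condition number and rows of equal length, Corollary 1 gives $O(\sqrt u)$ as $u\to0$.

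Upper bounds may be used in place of $\tilde\kappa$ and $\nu$, as long as $\nu\le\tilde\kappa^2$ is preserved. A consistent system can also be scaled exactly, by powers of two, so that all row norms lie in $(\frac12,1]$. The scaled matrix has $\nu\le4m$ and $\tilde\kappa\le2\sqrt m\,\kappa$, where $\kappa$ refers to the original matrix. Up to polynomial factors in $m$, every consistent system with $\kappa u^{3/2}\ll1$ is therefore solved to relative accuracy $\sqrt\kappa\,u+\kappa u^{3/2}$.

## 5 Freezing in a single vector

We return to the model of (2) and assume $\tilde\kappa u\le\frac12$ and $u\le2^{-7}$. Scale the system so that $\|A\|_F=1$. Then $S=A^TA$ satisfies $\tilde\kappa^{-2}I\preceq S\preceq I$.

A scalar accumulator can average one component of the iterate to any accuracy. But once the rounded average is written into the vector, that component is no longer available to the iteration, and the solution for the remaining unknowns shifts. The task is to control these shifts.

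Let $J$ be the set of free indices and $\Pi$ the coordinate projector onto $J$. Let $G$ be the inverse of $S_{JJ}$, padded with zeros. Let $z$ minimize $\|Ax-b\|$ among the vectors that agree with the frozen entries outside $J$. Neither $G$ nor $z$ is stored. The following identities are the ones behind OPTQ [12,13].

**Lemma 2.** *Let $j\in J$ and $g=G\mathbf 1_j$. Freezing entry $j$ at the value $z_j+\psi$ changes $z$ to $z+\psi g/g_j$, changes $G$ to $G-gg^T/g_j$, and increases $\|Az-b\|^2$ by $\psi^2/g_j$. The decrease $d=\|g\|^2/g_j$ of $\operatorname{tr}G$ satisfies*
$$1\le g_j\le d\le\min\{\tilde\kappa^2,\operatorname{tr}G\}.$$

*Proof.* We have $\Pi Sg=\mathbf 1_j$ and $\Pi A^T(Az-b)=0$. Hence the new vector satisfies the normal equations on $J\setminus\{j\}$, and $\|Ag\|^2=g_j$ gives the change in the residual. The new $G$ comes from block inversion. The inequalities follow from $\Pi\preceq G\preceq\tilde\kappa^2\Pi$ and $g_j^2\le\|g\|^2\le\|G\|g_j$. □

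We estimate $z_j$ and $g_j$ by Kaczmarz steps on the free entries. For $\tilde b\in\mathbb R^m$ and $\phi\in\{0,1\}$, draw rows as in (2) and set

$$y_0=0,\qquad y_{k+1}=\mathrm{fl}\Big(y_k+\frac{\tilde b_i-a_i^Ty_k}{\|a_i\|^2}\Pi a_i+\phi\mathbf 1_j\Big),\qquad \bar y=\frac1T\sum_{k=N}^{N+T-1}y_{k,j}.\tag{4}$$

The target of this iteration is $y_\star=G(A^T\tilde b+\phi\mathbf 1_j)$. We use two cases.

- For $\tilde b=b-A(I-\Pi)\hat x$ and $\phi=0$, the target is $\Pi z$. The numerator in (4) is the residual of the whole stored vector, so $\tilde b$ is never formed.
- For $\tilde b=0$ and $\phi=1$, the target is $g$.

**Lemma 3.** *Let $N\ge6\tilde\kappa^2\ln(1/u)$, $T\ge100\tilde\kappa^2$ and $w=\|\tilde b-Ay_\star\|+u\|y_\star\|$. Then*
$$|\mathbb E\bar y-y_{\star,j}|\le\frac{\|g\|w}T,\qquad\big(\mathbb E(\bar y-y_{\star,j})^2\big)^{1/2}\le\frac{15\|g\|w}{\sqrt T}.$$

*Proof.* Put $f_k=y_k-y_\star$ and $s_k=\|Af_k\|$, and condition on $y_k$. Since $\Pi A^T(\tilde b-Ay_\star)=-\phi\mathbf 1_j$, we have $\phi\le w$, and the exact update has mean $-\Pi Sf_k$. Its $L^2$ norm is at most $\|\tilde b-Ay_k\|+\phi\le s_k+2w$. The rounding error has $L^2$ norm at most
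$$u(\|y_\star\|+\tilde\kappa s_k+s_k+2w)\le(\tfrac12+u)(s_k+2w).$$
Therefore
$$\mathbb E\|f_{k+1}-f_k\|^2\le\tfrac43(s_k+2w)^2\le\tfrac53s_k^2+27w^2,\qquad \mathbb E\|f_{k+1}\|^2\le\|f_k\|^2-\tfrac13s_k^2+27w^2 .$$

Now take full expectations, and let sums run over $N\le k<N+T$. The second inequality gives $\mathbb E\|f_k\|^2\le82\tilde\kappa^2w^2$ for $k\ge N$, and then $\sum\mathbb Es_k^2\le(246\tilde\kappa^2+81T)w^2$. By the first inequality, the martingale differences $\zeta_k=f_{k+1}-f_k+\Pi Sf_k$ satisfy $\sum\mathbb E\|\zeta_k\|^2\le167Tw^2$.

Because $g^T\Pi Sf_k=f_{k,j}$, the telescoping argument of Polyak and Juditsky [19] gives
$$T(\bar y-y_{\star,j})=g^T\Big(f_N-f_{N+T}+\sum\zeta_k\Big).$$
The second claim follows from $2\sqrt{0.82}+\sqrt{167}<15$. For the first, $\mathbb Ef_k=-(\Pi-\Pi S\Pi)^ky_\star$, so $\|\mathbb E(f_N-f_{N+T})\|\le(1-\tilde\kappa^{-2})^N\|y_\star\|\le w$. □

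**Algorithm 1.** Randomized Kaczmarz with freezing

Require: $A$, $b$, window $T$; put $N=\lceil6\tilde\kappa^2\ln(1/u)\rceil$, $L=3+\lceil8\log_2\tilde\kappa\rceil$ and $\theta_l=2^{(l-1)/2}\tilde\kappa^{-2}\|A^Tb\|$

1. $J\leftarrow\{1,\dots,n\}$
2. **for** each sweep $l=1,\dots,L$ and each $j\in J$ in increasing order **do**
3. &emsp;estimate $z_j$ by $X$ and $g_j$ by $\Gamma$, using two runs of (4); $Y\leftarrow\max\{\Gamma,1\}^{1/2}$
4. &emsp;**if** $|X|\le\theta_lY$ **then** estimate $z_j$ by $X'$ in a new run; $\hat x_j\leftarrow\mathrm{fl}(X')$; remove $j$ from $J$
5. **end for**
6. set $\hat x_j\leftarrow0$ for $j\in J$ and **return** $\hat x$

Every run overwrites the free entries of $\hat x$. Apart from $\hat x$, the algorithm stores one bit per unknown for $J$ and a constant number of counters and accumulators. The norm $\|A^Tb\|$ can be accumulated one column at a time.

**Theorem 2 (floor with freezing).** *Assume $\tilde\kappa u\le\frac12$ and $u\le2^{-7}$. Let $0<\varepsilon\le\frac1{40}$ and $T\ge225\,n\tilde\kappa^2/\varepsilon^2$. Algorithm 1 takes at most $(2L+1)n(N+T)$ Kaczmarz steps, and its output satisfies*
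$$\big(\mathbb E\|\hat x-x_\star\|^2\big)^{1/2}\le5\sqrt L\,u\|x_\star\|+10\,\varepsilon\,\tilde\kappa\big(u\|x_\star\|+\varrho\big).$$

Up to a constant, the second term is $\varepsilon$ times the floor in (1). It tends to zero as $T$ grows, also for inconsistent systems. For a consistent system, $\varepsilon=1/(40\tilde\kappa)$ gives the relative error $(5\sqrt L+\frac14)u$ with $T=O(n\tilde\kappa^4)$.

The test in line 4 explains the logarithm. By Lemma 2, freezing adds about $u^2z_j^2d/g_j$ to the squared error. The test limits this to about $u^2\theta_l^2$ times the decrease of $\operatorname{tr}G$. The indices that fail the test have small $g_j$, so they leave a trace of only about $\|x_\star\|^2/\theta_l^2$. Each sweep thus contributes $O(u^2\|x_\star\|^2)$.

## 6 Conclusions

The floor $\tilde\kappa u$ is sharp for the plain iteration, but it can be lowered without higher precision, and also without a second vector. For matrices of fixed size with comparable row norms and $\tilde\kappa u\le1$, momentum reduces both the relaxation time and the amplification of rounding errors to their square roots. Freezing leaves only a factor $\sqrt{\log2\tilde\kappa}$ above the storage accuracy.

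Algorithm 1 is expensive, and the refinement scheme of [3] is preferable when a second vector and accurate residuals are both available. Our constants are large and have not been optimized, and we report no experiments. Unlike [3], we do not treat subnormal numbers. We have not shown that the range $u^{-3/2}$ or the logarithm in Theorem 2 is best possible.

## Appendix A. Proofs of Theorems 1 and 2

### Proof of Theorem 1

In this proof $S=A^TA/\sum_i\omega_i$, so that $S^{-1}\preceq2\tilde\kappa^2I$. We drop the index $k$, condition on $(\hat x,h)$, and write $\Delta$ for the change in one step. The letter $C$ denotes absolute constants that do not depend on $c\le1$.

*One step.* Put $g=\hat ra_i/\omega_i$ and $Q=\mathbb E[\hat r^2/\omega_i]$. Lemma 1 and $A^Tr_\star=0$ give
$$\mathbb Eg=Se,\qquad\mathbb E\|g\|^2\le Q,\qquad\mathbb E\|g\|_{S^{-1}}^2\le2\nu Q,$$
and
$$Q\le(1+u^2)\big(\|e\|_S^2+\varrho^2+2\ell_nu^2\|\hat x\|^2\big).\tag{5}$$

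Let $\eta_1$ be the rounding error in $\hat g$. Let $\eta_2,\eta_3$ be the inner and outer rounding errors in the update of $\hat x$, and $\eta_4,\eta_5$ those in the update of $h$. With $\delta=-\eta_1+\eta_2+\eta_3$ and $\xi=-\alpha\eta_1-\eta_4+\eta_5$,
$$\Delta e=h-g+\delta,\qquad\Delta h=-\beta h-\alpha g+\xi .$$
Both $\delta$ and $\xi$ have mean zero given $g$. By Lemma 1(a),
$$\mathbb E\|\delta\|^2\le Cu^2(\|\hat x\|^2+\|h\|^2+Q),\qquad\mathbb E\|\xi\|^2\le Cu^2(\|h\|^2+\alpha^2Q).$$
Put $\mathcal N=\mathbb E\|\delta\|^2+\beta^{-2}\mathbb E\|\xi\|^2$. The hypothesis gives $\gamma^2u^2\le c$ and $u^2/\beta^2\le192c/\alpha$. For small $c$ it follows that
$$3\mathcal N\le Cu^2\|\hat x\|^2+\frac{\|h\|^2}{32\alpha}+\frac Q{16}.\tag{6}$$

*The energy.* Let $\lambda=2\beta/(1+2\gamma)\le\alpha/\gamma^2$, $M=S(S+\lambda I)^{-1}$ and $K=I-M$. Then
$$KS=\lambda M,\qquad MS=S-\lambda M,\qquad K\preceq\lambda S^{-1}.$$
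With $d=h/\beta$, define
$$\Phi=\|e\|_M^2+\tfrac12\|e+d\|_K^2+\tfrac12\|d\|_K^2 .$$
We have $\Delta d=-h-\gamma g+\xi/\beta$ and $\Delta(e+d)=-(1+\gamma)g+\delta+\xi/\beta$. The part of $\mathbb E\Delta\Phi$ that is linear in the increments equals
$$2e^TM(\beta d-Se)-(1+\gamma)\lambda(e+d)^TMe-\beta\|d\|_K^2-\gamma\lambda d^TMe .$$
The terms in $d^TMe$ cancel by the choice of $\lambda$, which leaves
$$-2\|e\|_S^2-(\gamma-1)\lambda\|e\|_M^2-\beta\|d\|_K^2 .$$
For the quadratic part, $\gamma^2\mathbb E\|g\|_K^2\le2\alpha\nu Q$ gives
$$\begin{aligned}
\mathbb E\|\Delta e\|_M^2&\le\tfrac54Q+5\|h\|^2+\mathbb E\|\delta\|^2,\\
\tfrac12\mathbb E\|\Delta(e+d)\|_K^2&\le4\alpha\nu Q+\mathcal N,\\
\tfrac12\mathbb E\|\Delta d\|_K^2&\le2\alpha\nu Q+\|h\|^2+\beta^{-2}\mathbb E\|\xi\|^2 .
\end{aligned}$$
Since $\alpha\le\alpha\nu\le\frac1{96}$, the sum of these is at most $\frac{21}{16}Q+\|h\|^2/(16\alpha)+2\mathcal N$.

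*Control of the momentum.* The sampled step cancels in the combination
$$\Delta(h-\alpha e)=-(\alpha+\beta)h+\xi-\alpha\delta .$$
Define
$$\Psi=\frac{\|h-\alpha e\|^2}{\alpha(\alpha+\beta)}-\|e\|^2 .$$
The expected change of the first term is at most $-(2-\alpha-\beta)\|h\|^2/\alpha+2e^Th+2\mathcal N$. Also $\mathbb E\Delta\|e\|^2\ge2e^Th-2\|e\|_S^2$. Therefore
$$\mathbb E\Delta\Psi\le-\|h\|^2/\alpha+2\|e\|_S^2+2\mathcal N .$$

*Combination.* Let $V=\Phi+\Psi/8$. From $\Phi\ge\frac14\|e\|^2$ and $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$ we get
$$\tfrac18\|e\|^2\le V\le2\|e\|^2+\tfrac32\|d\|_K^2+\frac{\|h\|^2}{4\alpha^2}.\tag{7}$$
Add the bounds for $\Phi$ and $\Psi/8$ and insert (6). The coefficient of $\|e\|_S^2$ is $-\frac74$, and that of $Q$ is $\frac{11}8$. For small $c$ we have $\frac{11}8(1+u^2)\le\frac32$, so (5) yields
$$\mathbb E\Delta V\le-\tfrac14\|e\|_S^2-(\gamma-1)\lambda\|e\|_M^2-\beta\|d\|_K^2-\frac{\|h\|^2}{32\alpha}+C\big(\ell_nu^2\|\hat x\|^2+\varrho^2\big).$$
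Since $S\succeq\lambda M$ and $\gamma\lambda\ge\frac23\beta$, the first two terms sum to at most $-\frac\beta6\|e\|_M^2$. Moreover
$$(\beta M)^{-1}=\beta^{-1}I+(\lambda/\beta)S^{-1}\preceq(192\gamma\nu+2\tilde\kappa^2/\gamma)I\preceq192\tau I,$$
and $\alpha\ge\beta\ge1/(192\tau)$. By (7), the four negative terms sum to at most $-V/(2304\tau)$.

Finally, $\|\hat x\|^2\le2\|x_\star\|^2+16V$ and $\ell_nu^2\le c/\tau$. For small $c$ we conclude that
$$\mathbb E\Delta V\le-\frac V{4608\tau}+C\big(\ell_nu^2\|x_\star\|^2+\varrho^2\big).$$
Iterating, and using (7) with $h_0=0$, proves the theorem. □

### Proof of Theorem 2

There are at most $nL$ tests, with two runs each, and at most $n$ further runs. This gives the step count. Since $\tilde\kappa\le2^{p-1}$ and $p\ge7$, we have $u\sqrt L\le2^{-p}\sqrt{8p-5}\le\frac1{16}$. From $A^Tb=Sx_\star$ and $n\le\tilde\kappa^2$,
$$\theta_1^2\operatorname{tr}S^{-1}\le\|x_\star\|^2,\qquad\theta_L\ge2\|x_\star\|.\tag{8}$$

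*Notation.* Order the pairs $t=(l,j)$ lexicographically. A pair whose index is already frozen contributes zero to all sums below. Let $z_t,g_t,d_t$ be the quantities of Lemma 2 just before visit $t$, and let $I_t$ indicate that the test is passed. Put
$$\pi_t=g_{t,j},\qquad q_t=\|g_t\|/\pi_t=(d_t/\pi_t)^{1/2}\ge1,\qquad w_t=\|b-Az_t\|+u\|z_t\|.$$
Note that $q_t\|g_t\|=d_t$. Let $D_j$ be the maximum of $|z_j-x_{\star,j}|$ over the whole execution, and let $\Theta_l$ be $\operatorname{tr}G$ at the start of sweep $l$. Define
$$E=(\mathbb E\|D\|^2)^{1/2},\qquad Z=\|x_\star\|+E,\qquad W=(\mathbb E\max_tw_t^2)^{1/2},$$
$$U=\varepsilon\tilde\kappa W,\qquad H_l=\theta_l(\mathbb E\Theta_l)^{1/2}.$$
These are finite, by Lemmas 2 and 3 and induction over the visits. For a family $F_t$, write $[F]_l=(\mathbb E\sum F_t^2)^{1/2}$, with the sum over sweep $l$. This is a seminorm, and $[z_{t,j}]_l\le Z$ because each index is visited at most once per sweep.

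*Errors in the tests.* Put $\sigma=15/\sqrt T\le\varepsilon/(\sqrt n\,\tilde\kappa)$. Given the past, Lemma 3 bounds the $L^2$ errors of $X_t$ and $X_t'$ by $\sigma\|g_t\|w_t$.

For $\Gamma_t$, the quantity $w$ of that lemma is $\sqrt{\pi_t}+u\|g_t\|\le\frac32\sqrt{\pi_t}$. Since $\pi_t\ge1$, we have $|Y_t-\sqrt{\pi_t}|\le|\Gamma_t-\pi_t|/\sqrt{\pi_t}$. So the conditional $L^2$ error of $Y_t$ is at most $\frac32\sigma\|g_t\|$.

Let $\xi_t=|X_t-z_{t,j}|+\theta_l|Y_t-\sqrt{\pi_t}|$. Within sweep $l$ we have $\sum d_t^2\le n\tilde\kappa^2\min\{\tilde\kappa^2,\Theta_l\}$. Hence
$$[q_t(X_t-z_{t,j})]_l\le U,\qquad[\xi_t]_l\le[q_t\xi_t]_l\le U+\tfrac32\varepsilon H_l.\tag{9}$$

*Failed tests.* A failed test implies $\theta_l\sqrt{\pi_t}\le|z_{t,j}|+\xi_t$. The diagonal entries of $G$ never increase, so $\Theta_{l+1}$ is at most the sum of $\pi_t$ over the failed tests of sweep $l$. Thus
$$H_{l+1}\le\sqrt2\,\big(Z+U+\tfrac32\varepsilon H_l\big).$$
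By (8), $H_1\le Z$. Since $\sqrt2(1+\frac9{160})<\frac32$, induction gives $H_l\le\frac32(Z+U)$ for all $l$.

*Passed tests.* A passed test implies $q_t|z_{t,j}|\le\theta_l\sqrt{d_t}+q_t\xi_t$. Within sweep $l$ we have $\sum I_td_t\le\Theta_l$. With (9),
$$[I_tq_tz_{t,j}]_l\le(1+\tfrac32\varepsilon)H_l+U\le1.56Z+2.56U.\tag{10}$$

*Accumulated shift.* Put $\psi_t=\mathrm{fl}(X_t')-z_{t,j}$. Given the past and the outcome of the test, Lemmas 1 and 3 show that
$$|\mathbb E\psi_t|\le\|g_t\|w_t/T,\qquad(\mathbb E\psi_t^2)^{1/2}\le u|z_{t,j}|+(1+u)\sigma\|g_t\|w_t.\tag{11}$$
At most $n$ tests are passed in total. Hence (10) and (11) give
$$\Big(\mathbb E\sum_tI_tq_t^2\psi_t^2\Big)^{1/2}\le u\sqrt L\,(1.56Z+2.56U)+(1+u)U\le1.56u\sqrt L\,Z+1.17U .$$

By Lemma 2, visit $t$ changes $z$ by $I_t\psi_tg_t/\pi_t$. Split $\psi_t$ into its conditional mean and a centred part. The means produce increments of total length at most $\sum_tI_td_tw_t/T\le n\tilde\kappa^2\max_tw_t/T$, whose $L^2$ norm is at most $U/9000$. The centred parts form a martingale, and the last display bounds the $L^2$ norm of its final value. Doob's $L^2$ inequality, applied to each component, yields
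$$E\le3.12\,u\sqrt L\,Z+2.35\,U.\tag{12}$$

*Residual.* By Lemma 2, $\|b-Az\|^2$ increases from $\varrho^2$ to $\varrho^2+\sum_tI_t\psi_t^2/\pi_t$. Each index is frozen at most once, so (11) gives
$$\Big(\mathbb E\sum_tI_t\psi_t^2/\pi_t\Big)^{1/2}\le uZ+(1+u)\varepsilon W .$$
Thus $W\le\varrho+2uZ+(1+u)\varepsilon W$, and therefore
$$U\le1.03\,\varepsilon\tilde\kappa\,(\varrho+2uZ).\tag{13}$$

*Output.* A frozen entry has error at most $D_j$. An entry set to zero in line 6 failed its last test, so $|X_t|>\theta_L\ge2|x_{\star,j}|$ for $t=(L,j)$. Its error is then
$$|x_{\star,j}|\le|X_t-x_{\star,j}|\le D_j+|X_t-z_{t,j}|.$$
By (9), the root-mean-square error of the output is at most $E'=E+U$. From (12), (13) and $Z\le\|x_\star\|+E'$,
$$E'\le\big(3.12\sqrt L+6.92\,\varepsilon\tilde\kappa\big)u\,(\|x_\star\|+E')+3.46\,\varepsilon\tilde\kappa\varrho .$$
The coefficient of $E'$ on the right is at most $\frac{3.12}{16}+\frac{6.92}{80}<0.29$. Solving for $E'$ gives the stated bound. □
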